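# Root-$n$ and efficient mid-quantile regression for discrete responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geraci and Farcomeni estimate conditional mid-quantiles of a discrete response from a preliminary kernel regression and prove asymptotic normality at a nonparametric rate. We show that the coefficients of their model minimize the expectation of an explicit convex loss. The sample minimizer has no bandwidth and is $\sqrt n$-consistent without smoothness in the covariates, a covariate density, or differentiability of the mid-distribution function. We then find the smallest asymptotic variance of a regular estimator. Observations whose mid-quantile sits at a kink of the mid-distribution function contribute no information, and a regular estimator exists if and only if the remaining observations identify the coefficients. A one-step estimator attains the bound, again without smoothness, except in one degenerate configuration. We prove that this exception cannot be removed. Asymptotic normality at rate $\sqrt n$ also extends to quantile levels outside the admissible range.

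## 1. Introduction

The large-sample theory of quantile regression (Koenker and Bassett, 1978) rests on a conditional density for the response. Counts, ordinal scores and binary outcomes have none. One remedy is to posit a latent continuous variable, as in maximum score estimation (Manski, 1975). Another is to add uniform noise, which gives $\sqrt n$-consistent estimators for counts (Machado and Santos Silva, 2005) but is designed for equally spaced values.

Mid-quantiles (Parzen, 2004) use interpolation instead and apply to any ordered discrete response. Without covariates, their sample versions have a normal or two-piece normal limit (Ma, Genton and Parzen, 2011). Geraci and Farcomeni (2022), hereafter GF, introduced the regression model. They estimate the conditional mid-distribution function with the kernel method of Li and Racine (2008) and then invert it.

The main result of GF, their Theorem 2, is asymptotic normality with normalization $(n\prod_j\lambda_j)^{1/2}$, where the $\lambda_j$ are bandwidths. With $k$ continuous covariates and a common bandwidth, their conditions limit this factor to $O(n^{2/(4+k)})$. The theorem requires a positive covariate density and differentiability in the coefficients, and it relies on kernel asymptotics that need smoothness in the covariates. GF themselves note that the rate compares unfavorably with jittering. Later work has added a lasso penalty with a logistic first step (Merlo, Geraci and Petrella, 2023) and a ridge penalty for panel data (Russo, Farcomeni and Geraci, 2024). We are not aware of a $\sqrt n$ theory or an efficiency bound for the model.

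In this paper we provide both. Theorem 1 gives the rate $\sqrt n$ under identification conditions and a second moment of the covariates, and finds the limit law whether or not differentiability holds. Theorem 2 gives the information bound, also without differentiability. Theorem 3 attains the bound, and Theorem 4 shows that the extra condition needed for this cannot be dropped. Theorem 5 treats levels at which some mid-quantiles equal the smallest or largest response value.

Several of our tools are classical. For integer responses our loss is the convolution-smoothed check loss of Fernandes, Guerre and Horta (2021), with a uniform kernel and bandwidth fixed at one. The convexity arguments follow Pollard (1991) and Knight (1998). In the differentiable case, our bound is that of Chamberlain (1987) for the moment restriction derived below. Estimated optimal weights go back to Robinson (1987) and Newey (1990), and we use sample splitting as in Schick (1986). The link between regularity and differentiability was studied by van der Vaart (1991) and Hirano and Porter (2012). At kinks, Chamberlain's formula does not apply and the scores need not form a convex cone, so we give a direct argument.

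Section 2 presents the estimators and the theorems. Section 3 contains exact calculations in examples, and Section 4 discusses the scope of the results. Proofs are in Appendix A.

## 2. Methods

### 2.1 Marginal mid-quantiles

Let $Y$ take values in $\mathcal S=\{y_j\}$, where $y_j<y_{j+1}$ and $j$ ranges over a finite or infinite set of at least two consecutive integers. Put $\mathcal O=(\inf\mathcal S,\sup\mathcal S)$. We treat $\mathcal S$ as known until the end of Section 2.5.

The continuous mid-distribution function $G^c$ interpolates linearly between the values $G^c(y_j)=\Pr(Y<y_j)+\frac12\Pr(Y=y_j)$. Its inverse is the mid-quantile function $H$. At levels below or above the range of $G^c$, $H$ equals the smallest or largest point of $\mathcal S$.

For $t=(1-\gamma)y_j+\gamma y_{j+1}$ with $0\le\gamma\le1$, and $y\in\mathcal S$, define
$$
\phi(t,y)=\begin{cases}1,&y<y_j,\\ (1+\gamma)/2,&y=y_j,\\ \gamma/2,&y=y_{j+1},\\ 0,&y>y_{j+1}.\end{cases}
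$$
Extend $\phi(\cdot,y)$ continuously to $\mathbb R$ by making it constant beyond the extremes of $\mathcal S$, and extend $G^c$ likewise. Then $\phi(\cdot,y)$ is nondecreasing with values in $[0,1]$, and
$$
G^c(t)=E\,\phi(t,Y).\tag{1}
$$
Indeed, the two sides agree on $\mathcal S$ and are linear between consecutive points.

### 2.2 Conditional mid-quantiles

Let $X\in\mathbb R^q$ have first entry 1, and fix $p\in(0,1)$. The model is
$$
H_{Y|X=x}(p)=g(x^\top\beta),\tag{2}
$$
where the inverse link $g:\mathbb R\to\mathbb R$ is known and continuously differentiable with $g'>0$. This is the model fitted by GF, with $g=h^{-1}$ in their notation. To interpolate on the scale of $h$ instead, take $h(Y)$ as the response and let $g$ be the identity.

Define
$$
r(u,y)=\phi\{g(u),y\}-p,\qquad \mu(u,x)=E\{r(u,Y)\mid X=x\}.
$$
By (1), $\mu(u,x)=G^c\{g(u)\mid x\}-p$. Call $p$ *admissible* if it lies in the interior of the range of $G^c(\cdot\mid X)$ almost surely. At such a level, (2) is the conditional moment restriction
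$$
E(\varepsilon\mid X)=0,\qquad \varepsilon=r(X^\top\beta,Y).
$$

Write $m_j(x)=\Pr(Y=y_j\mid X=x)$ and $\sigma^2(x)=E(\varepsilon^2\mid X=x)$. If the restriction holds and $g(x^\top\beta)=(1-\gamma)y_j+\gamma y_{j+1}$, then
$$
\sigma^2(x)=p(1-p)-\tfrac14\{(1-\gamma^2)m_j(x)+\gamma(2-\gamma)m_{j+1}(x)\}.\tag{3}
$$
At most one $y$ solves $\phi(t,y)=p$. Hence this variance vanishes exactly when $Y$ is degenerate given $X=x$.

On $(y_j,y_{j+1})$, the slope of $G^c(\cdot\mid x)$ is
$$
f_j(x)=\frac{m_j(x)+m_{j+1}(x)}{2(y_{j+1}-y_j)}.
$$
Let $d_-(x)$ and $d_+(x)$ be the left and right derivatives of $\mu(\cdot,x)$ at $x^\top\beta$. They agree if $g(x^\top\beta)$ lies strictly between two consecutive points of $\mathcal S$. If $g(x^\top\beta)=y_j\in\mathcal O$, they equal $g'(x^\top\beta)f_{j-1}(x)$ and $g'(x^\top\beta)f_j(x)$, respectively. Put
$$
\mathcal R=\{x:d_-(x)=d_+(x)\},
$$
write $d(x)$ for the common value on $\mathcal R$, and call the other points *kinks*. The directional derivative of $b\mapsto\mu(x^\top b,x)$ at $\beta$ is
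$$
\Delta(x,v)=\bar d(x)\,x^\top v+\kappa(x)\,|x^\top v|,\qquad \bar d=\frac{d_++d_-}2,\quad\kappa=\frac{d_+-d_-}2.\tag{4}
$$

### 2.3 Estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent with common law $P$. GF minimize an estimate of $E\,\mu(X^\top b,X)^2$, which requires an estimate of $\mu$. We integrate $\mu$ instead of squaring it. The resulting criterion is linear in the law of the data, so it can be estimated by a sample mean:
$$
\rho(u,y)=\int_0^u r(s,y)\,ds,\qquad \psi_n(b)=\frac1n\sum_{i=1}^n\rho(X_i^\top b,Y_i),\qquad\tilde\beta\in\operatorname*{arg\,min}_{b\in\mathbb R^q}\psi_n(b).\tag{5}
$$
The function $\rho(\cdot,y)$ is convex, continuously differentiable and 1-Lipschitz. If there is no minimizer, define $\tilde\beta$ arbitrarily.

Our second estimator reweights the observations. Set $\eta=n^{-1/4}$. Fix nested finite Borel partitions $\mathcal C_n$ of $\mathbb R^q$ that together generate the Borel sets and satisfy $|\mathcal C_n|=o(n^{1/6})$. Slowly refined dyadic partitions of growing cubes, with the complement as one more cell, will do. Split the sample into folds $F_1,F_2,F_3$ whose sizes differ by at most one.

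1. *Pilot.* Compute (5) on $F_1$ and call the result $b$.

2. *Weights.* For $C\in\mathcal C_n$, compute
$$
\hat a_C=\frac1{|F_2|}\sum_{i\in F_2:X_i\in C}X_i\,\frac{r(X_i^\top b+\eta,Y_i)-r(X_i^\top b,Y_i)}{\eta},\qquad
\hat\nu_C=\frac1{|F_2|}\sum_{i\in F_2:X_i\in C}r(X_i^\top b,Y_i)^2 .
$$
For $x\in C$, put $\tilde A(x)=\hat a_C/\hat\nu_C$ if $\hat\nu_C\ge n^{-1/6}$, and $\tilde A(x)=0$ otherwise.

3. *Removal of kinks.* Let $N_x$ be the image under $g$ of $[x^\top b-\eta\|x\|,\,x^\top b+\eta\|x\|]$. Put $\omega(x)=1$ if $N_x\subset\mathcal O$ and one of the following holds:
   - $N_x\cap\mathcal S$ is empty;
   - $N_x\cap\mathcal S=\{y_j\}$, the value $x$ occurs in $F_2$, and $|\hat f_j(x)-\hat f_{j-1}(x)|\le\eta$.

   Here $\hat f_j(x)$ is computed from the response frequencies among observations in $F_2$ with $X_i=x$. In all other cases put $\omega(x)=0$. Let $\hat A=\omega\tilde A$.

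4. *Update.* For $i\in F_3$, let $\xi_i=\hat A(X_i)\,r(X_i^\top b,Y_i)$. Let $\bar\xi$ and $\hat{\mathcal J}_1$ be the averages of $\xi_i$ and $\xi_i\xi_i^\top$ over $F_3$. Put $\hat\beta_1=b-\hat{\mathcal J}_1^{-1}\bar\xi$, using a generalized inverse if necessary.

Repeat these steps for the other two cyclic orders of the folds. Let $\hat\beta$ be the average of the three updates and $\hat{\mathcal J}$ the average of the three matrices.

### 2.4 Prediction and confidence regions

The predicted mid-quantile at $x$ is $g(x^\top\hat\beta)$, and Wald intervals use the covariance estimate $\hat{\mathcal J}^{-1}/n$.

We also need a region that remains valid when no regular estimator exists. Following the idea of Stock and Wright (2000), we invert a score test. Let
$$
W_n(b)=n^{-1/2}\sum_iX_i\,r(X_i^\top b,Y_i),\qquad D_n(b)=n^{-1}\sum_iX_iX_i^\top r(X_i^\top b,Y_i)^2 .
$$
The region $\mathcal B_n$ consists of those $b$ for which $D_n(b)$ is nonsingular and $W_n(b)^\top D_n(b)^{-1}W_n(b)\le\chi^2_{q,1-\alpha}$.

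### 2.5 Theoretical results

Write $\Sigma=E(XX^\top)$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Each theorem uses some of the following conditions.

- **(A1)** $E\|X\|^2<\infty$ and $\Sigma$ is nonsingular. Almost surely, $\mu(X^\top\beta,X)=0$, $d_\pm(X)>0$ and $\sigma(X)>0$.
- **(A2)** For some $\delta>0$, $\mu(\cdot,x)$ is $L(x)$-Lipschitz on $\{u:|u-x^\top\beta|\le\delta\|x\|\}$, where $E\{L(X)\|X\|^2\}<\infty$.
- **(A3)** Condition (A2) holds with $E\{L(X)^2\|X\|^2/\sigma^2(X)\}<\infty$.
- **(A4)** Condition (A2) holds with $E\{L(X)^2\|X\|^2/\sigma^4(X)\}<\infty$. For each $b$ near $\beta$, both one-sided derivatives of $\mu(\cdot,X)$ at $X^\top b$ are almost surely positive.

Condition (A1) implies $g(X^\top\beta)\in\mathcal O$. Its second sentence follows from (2) when $p$ is admissible and every $m_j(X)$ is positive. GF use both of these properties in their proof of consistency.

In (A2), $L$ can be taken constant if $X$ is bounded and $\mathcal S$ has no finite accumulation point. It can also be taken constant if $g'$ is bounded and the gaps of $\mathcal S$ are bounded away from zero. The moment conditions in (A3) and (A4) then hold whenever $\sigma$ is bounded away from zero. The last part of (A4) says that $\beta$ is an interior point of the model. Since $\sigma\le1$, (A4) implies (A3). None of the conditions requires $x\mapsto m_j(x)$ to be continuous or $X$ to have a density.

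**Theorem 1.** *Assume (A1).*

*(a) $\tilde\beta\to\beta$ almost surely, and $\sqrt n(\tilde\beta-\beta)=O_P(1)$.*

*(b) $\Pr(\beta\in\mathcal B_n)\to1-\alpha$, and $\mathcal B_n$ has diameter $O_P(n^{-1/2})$.*

*(c) If (A2) also holds, then*
$$
\sqrt n(\tilde\beta-\beta)\xrightarrow{d}\operatorname*{arg\,min}_v\Big[v^\top W+\tfrac12E\{\Delta(X,v)X^\top v\}\Big],
$$
*where $W\sim N(0,D)$ and $D=E\{\sigma^2(X)XX^\top\}$. If kinks have probability zero, the limit is $N(0,J^{-1}DJ^{-1})$ with $J=E\{d(X)XX^\top\}$.*

*(d) Let $c,\tau,K>0$. Suppose that, almost surely, $|\mu(X^\top\beta+s,X)|\ge c|s|$ for $|s|\le\tau$, and that $E(X^\top v)^4\le K\|v\|_\Sigma^4$ for all $v$. Then, for every $n$, $q$ and $0<t\le\tau/\sqrt{2K}$,*
$$
\Pr(\|\tilde\beta-\beta\|_\Sigma\ge t)\le\frac{16}{ct}\sqrt{\frac qn}.
$$

By (d), for fixed $c,\tau,K$ the error is of order $\sqrt{q/n}$ whenever $q=o(n)$. The number of covariates no longer enters the exponent of $n$. Theorem 1 does not use the intercept.

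We turn to optimality. A *local sequence* at $P$ is a sequence of laws $P_n$ that satisfy (A1) with coefficients $\beta_n$, such that $\sqrt n(\beta_n-\beta)$ converges and
$$
\int\Big\{\sqrt n\,(dP_n^{1/2}-dP^{1/2})-\tfrac12s\,dP^{1/2}\Big\}^2\to0
$$
for some score $s$. An estimator $T_n$ is *regular* at $P$ if $\sqrt n(T_n-\beta_n)$ has the same limit law under every local sequence. Define
$$
\mathcal J=E\left\{1_{\mathcal R}(X)\,\frac{d(X)^2}{\sigma^2(X)}\,XX^\top\right\}.\tag{6}
$$

**Theorem 2.** *Assume (A1) and (A4). An estimator that is regular at $P$ exists if and only if $\mathcal J$ is nonsingular, that is, if and only if $E\{1_{\mathcal R}(X)XX^\top\}$ is nonsingular. If the limit $U$ of a regular estimator has finite second moments, then $\operatorname{var}(U)-\mathcal J^{-1}$ is positive semidefinite. The bound is attainable at $P$, and equality forces $U$ to be normal.*

The next result concerns the single estimator $\hat\beta$, which uses no knowledge of $P$. Let
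$$
\mathcal R_\circ=\{x\in\mathcal R:\ g(x^\top\beta)\notin\mathcal S\ \text{ or }\ \Pr(X=x)>0\},
$$
and let $\mathcal J_\circ$ be (6) with $\mathcal R_\circ$ in place of $\mathcal R$.

**Theorem 3.** *Assume (A1) and (A3), and let $\mathcal J_\circ$ be nonsingular. Then $\hat\beta$ is regular at $P$, and*
$$
\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,\mathcal J_\circ^{-1}),\qquad\hat{\mathcal J}\xrightarrow{P}\mathcal J_\circ.\tag{7}
$$
*In particular, $\hat\beta$ attains the bound $\mathcal J^{-1}$ if*
$$
\Pr(X\in\mathcal R\setminus\mathcal R_\circ)=0.\tag{8}
$$

The delta method gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 3, for each $x$, $\sqrt n\{g(x^\top\hat\beta)-g(x^\top\beta)\}$ is asymptotically normal with mean zero and variance $g'(x^\top\beta)^2x^\top\mathcal J_\circ^{-1}x$.*

Condition (8) holds whenever $X$ is discrete, and whenever $X^\top\beta$ has a continuous distribution. It fails only if, on a nonatomic set of positive probability, the mid-quantile equals a point of $\mathcal S$ and the two adjacent slopes coincide exactly. Inference based on (7) is still valid in that case. No other construction achieves efficiency without some such condition.

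**Theorem 4.** *Let $\mathcal S=\{-2,\dots,2\}$, $p=1/2$, $g(u)=u$ and $X=(1,V)^\top$, with $V$ uniform on $[-1,1]$. No estimator is regular with asymptotic covariance $\mathcal J^{-1}$ at every such law that satisfies (A1) and (A4) and has nonsingular $\mathcal J$.*

Finally, we drop admissibility, which is restrictive for responses with many zeros. In the prescription drug analysis of GF, the estimated admissible range was $[0.46,0.92]$. Outside the admissible range, some conditional mid-quantiles equal an extreme point of $\mathcal S$. We therefore extend (2) to
$$
H_{Y|X=x}(p)=\min\big[\sup\mathcal S,\ \max\{\inf\mathcal S,\ g(x^\top\beta)\}\big].\tag{9}
$$
Let $\mathcal X_0=\{x:g(x^\top\beta)\in\mathcal O\}$, and let $[u]$ be the point nearest to $u$ in the closure of $g^{-1}(\mathcal O)$. As in censored quantile regression (Powell, 1986), the pilot $b$ now minimizes $\sum_{i\in F_1}\rho([X_i^\top b],Y_i)$ over a fixed compact set containing $\beta$. Steps 2–4 are unchanged.

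**Theorem 5.** *Let $p\in(0,1)$. Assume (9), $E\|X\|^2<\infty$, $d_\pm>0$ almost surely on $\mathcal X_0$, and nonsingularity of $E\{1_{\mathcal X_0}(X)XX^\top\}$. Then the pilot is $\sqrt n$-consistent. Replace $\mathcal R_\circ$ by $\mathcal R_\circ\cap\mathcal X_0$ in the definition of $\mathcal J_\circ$. If also $\sigma(X)>0$ almost surely, (A3) holds and $\mathcal J_\circ$ is nonsingular, then (7) holds.*

*Unknown support.* Suppose that $\mathcal S$ is the set of atoms of $Y$ and is replaced, as in GF, by the observed values. If $\mathcal S$ is finite, the two sets eventually coincide.

If $\mathcal S$ is infinite, assume (A1), that $X$ is bounded, and that $g(X^\top\beta)$ stays in a compact subset of some interval $(y_k,y_l)$. All of $y_k,\dots,y_l$ are eventually observed, and the two versions of $\phi(t,Y_i)$ then agree on $[y_k,y_l]$. The two convex criteria thus differ by a constant on a fixed ball around $\beta$, so they eventually have the same minimizers. With probability tending to one, Steps 2–4 involve only arguments in $[y_k,y_l]$. In both cases, the limit laws of $\tilde\beta$ and $\hat\beta$ are unchanged.

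## 3. Results

This section evaluates the asymptotic formulas in three examples.

### 3.1 Binary responses

Let $\mathcal S=\{0,1\}$ and $p=1/2$, and let $g$ take values in $(0,1)$. Then $r(u,y)=\{g(u)-y\}/2$, $d=g'/2$ and $\sigma^2=g(1-g)/4$. Hence (6) is the Fisher information of the binary regression model. For the logistic link, $\tilde\beta$ is exactly the maximum likelihood estimator.

### 3.2 Finite designs

Suppose that $X$ takes finitely many values, none of them a kink, and replace the kernel step of GF by cell frequencies. Their closed-form estimator is then the least squares fit to the transformed cell mid-quantiles. Applying Theorem 1(c) within each cell gives its asymptotic covariance
$$
\Sigma^{-1}E\{\sigma^2(X)d(X)^{-2}XX^\top\}\Sigma^{-1}.
$$
In this case the two-step method also has rate $\sqrt n$, but its loss of efficiency can be arbitrarily large.

To see this, let $V$ be uniform on $\{-1,0,1\}$. Given $V$, let $Y-V$ be uniform on $\{0,1\}$ if $V\le0$, and on $\{1-k,\dots,k\}$ if $V=1$. The mid-median is $V+1/2$. By (3), $\sigma^2/d^2$ equals $1/4$ in the first two cells and $z=k^2-3k/4$ in the third. The asymptotic variances of the slope are
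$$
\frac{3(4z+1)}{16}\quad\text{for least squares},\qquad\frac{3(8z+1)}{16z+20}<\frac32\quad\text{for }\hat\beta .
$$
For $k=5$ they equal $16.125$ and $1.425$. Their ratio tends to infinity with $k$.

### 3.3 Kinks

With an intercept only, the limit in Theorem 1(c) is $-W/d_+$ if $W<0$, and $-W/d_-$ otherwise. This recovers the two-piece limit of Ma, Genton and Parzen (2011).

For a straight line fitted to three design points, one of them a kink, the bound is the same as if that group had been discarded. If two of the three points are kinks, no regular estimator of $\beta$ exists. Even then, $\tilde\beta$ is $\sqrt n$-consistent and $\mathcal B_n$ has correct asymptotic coverage.

## 4. Discussion

The nonparametric rate is not intrinsic to mid-quantile regression. By (1), the model is a moment restriction with a known, bounded and monotone residual. A single convex minimization therefore gives the parametric rate. Nonparametric estimation is needed only for the optimal weights, where consistency suffices.

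The scope of the results is as follows. Theorem 2 bounds the variance of regular estimators, and an irregular estimator that uses the kinks may have smaller risk at some laws. Theorem 5 makes no efficiency claim. Our comparison of rates is with the theorem of GF; we do not rule out a sharper analysis of their estimator under additional smoothness. The tuning sequences of $\hat\beta$ were chosen for the proofs, and we have not studied its finite-sample behavior.

## Appendix A. Supplementary theoretical results

### A.1 Auxiliary results

**Lemma 1.** *For all $u,u'$,*
$$
E[\{r(u,Y)-r(u',Y)\}^2\mid X=x]\le E\{|r(u,Y)-r(u',Y)|\mid X=x\}=|\mu(u,x)-\mu(u',x)|.
$$

*Proof.* For $u\ge u'$, the difference $r(u,y)-r(u',y)$ lies in $[0,1]$ for every $y$. ∎

**Lemma 2.** *Let $\rho_0(\cdot,y)$ be 1-Lipschitz for each $y$. Put*
$$
M_n(v)=n^{-1}\sum_i\{\rho_0(X_i^\top\beta+X_i^\top v,Y_i)-\rho_0(X_i^\top\beta,Y_i)\},\qquad M=EM_n.
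$$
*Then $E\sup_{\|v\|_\Sigma\le t}|M_n(v)-M(v)|\le4t\sqrt{q/n}$.*

*Proof.* Let $e_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each contribute a factor 2. They bound the expectation by $4t\,E\|n^{-1}\sum_ie_i\Sigma^{-1/2}X_i\|$. The second moment of this norm is $q/n$. ∎

The next lemma is a form of the classical injectivity of the cosine transform. It uses the intercept.

**Lemma 3.** *If $E\{k(X)^2\|X\|^2\}<\infty$, the functions $k(x)|x^\top v|$, $v\in\mathbb R^q$, span a dense subspace of $\{a\in L^2(P_X):a=0\text{ where }k=0\}$.*

*Proof.* Let $a$ belong to this space and be orthogonal to all these functions. The signed measure $\pi=ak\,P_X$ is finite and has a finite first absolute moment. Since $x_1=1$, we have $\int|x^\top v-t|\,\pi(dx)=0$ for all $v$ and $t$. The second distributional derivative in $t$ is twice the image of $\pi$ under $x\mapsto x^\top v$. All these images therefore vanish, so the Fourier transform of $\pi$ is zero. Hence $ak=0$ almost surely, and $a=0$. ∎

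### A.2 Proof of Theorem 1

*Consistency.* Take $\rho_0=\rho$ in Lemma 2. Then
$$
M(v)=E\int_0^{X^\top v}\mu(X^\top\beta+s,X)\,ds.\tag{A.1}
$$
By (A1) and monotonicity, the inner integral is positive whenever $X^\top v\ne0$. Thus $M(v)>0$ for $v\ne0$.

The function $M_n$ is Lipschitz with constant $n^{-1}\sum\|X_i\|$. By the strong law, $M_n\to M$ uniformly on compact sets, almost surely. Hence $M_n$ is eventually positive on any fixed sphere around the origin. Since $M_n$ is convex and $M_n(0)=0$, minimizers then exist and lie inside that sphere.

*Local expansion.* Put $Z_n(v)=nM_n(v/\sqrt n)$ and $W_n=W_n(\beta)$. Then $W_n\xrightarrow{d}N(0,D)$, and
$$
Z_n(v)=v^\top W_n+\sum_iB_{ni}(v),\qquad B_{ni}(v)=\int_0^{X_i^\top v/\sqrt n}\{r(X_i^\top\beta+s,Y_i)-\varepsilon_i\}\,ds .
$$
Each $B_{ni}$ is nonnegative and convex. Let $\mathcal X$ be a set of covariate values on which (A2) holds. We claim that
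$$
\sum_i1_{\mathcal X}(X_i)B_{ni}(v)\xrightarrow{P}Q_{\mathcal X}(v):=\tfrac12E\{1_{\mathcal X}(X)\Delta(X,v)X^\top v\}.\tag{A.2}
$$

The mean of the left side is
$$
E\Big\{1_{\mathcal X}(X)\int_0^{X^\top v}\sqrt n\,\mu(X^\top\beta+s/\sqrt n,X)\,ds\Big\},
$$
which tends to $Q_{\mathcal X}(v)$ by dominated convergence. The terms with $\|X_i\|\le k$ are at most $k\|v\|/\sqrt n$, so their sum has variance $O(n^{-1/2})$. For large $n$, the other terms have total mean at most $\|v\|^2E\{1_{\mathcal X}L\|X\|^21(\|X\|>k)\}$, which tends to zero as $k\to\infty$. This proves (A.2). By the convexity lemma of Pollard (1991), the convergence is uniform on compact sets.

*Part (a).* Let $\mathcal X_k$ consist of those $x$ with $\|x\|\le k$ for which $\mu(\cdot,x)$ is $k$-Lipschitz within distance $1/k$ of $x^\top\beta$. Condition (A2) holds on $\mathcal X_k$. Because $g(X^\top\beta)\in\mathcal O$, these sets increase to a set of probability one.

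Fix $k$ with $E\{1_{\mathcal X_k}XX^\top\}$ nonsingular. The function $Q_{\mathcal X_k}$ is continuous, positively homogeneous of degree two and positive away from zero. So $Q_{\mathcal X_k}(v)\ge2c_0\|v\|^2$ for some $c_0>0$.

Fix $T>0$ and drop the nonnegative terms with $X_i\notin\mathcal X_k$. With probability tending to one, $Z_n(v)\ge c_0T^2-T\|W_n\|$ for all $\|v\|=T$. Convexity and $Z_n(0)=0$ then give
$$
\|\nabla Z_n(v)\|\ge Z_n(v)/\|v\|\ge c_0T-\|W_n\|\qquad\text{for all }\|v\|\ge T.\tag{A.3}
$$
Since $W_n=O_P(1)$ and $T$ is arbitrary, (a) follows.

*Part (b).* Coverage follows from $W_n\xrightarrow{d}N(0,D)$ and $D_n(\beta)\to D$, where $D$ is nonsingular by (A1). Since $|r|\le1$, every $b\in\mathcal B_n$ satisfies
$$
\|W_n(b)\|^2\le\chi^2_{q,1-\alpha}\,n^{-1}\sum_i\|X_i\|^2=O_P(1).
$$
As $W_n(b)=\nabla Z_n\{\sqrt n(b-\beta)\}$, the diameter bound follows from (A.3).

*Part (c).* Under (A2), (A.2) holds with $\mathcal X=\mathbb R^q$. So $Z_n$ converges in distribution, locally uniformly, to $v^\top W+Q_{\mathbb R^q}(v)$. This function is strictly convex and coercive by (A1). Its minimizer is therefore unique, and (a) and the argmin continuous mapping theorem give the limit. Without kinks, $Q_{\mathbb R^q}(v)=v^\top Jv/2$.

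*Part (d).* If $\|v\|_\Sigma=t$, then (A.1) gives
$$
M(v)\ge\frac c2E\{(X^\top v)^21(|X^\top v|\le\tau)\}\ge\frac c2\Big(t^2-\frac{Kt^4}{\tau^2}\Big)\ge\frac{ct^2}4 .
$$
Suppose $\sup_{\|v\|_\Sigma\le t}|M_n-M|<ct^2/4$. By convexity, $M_n$ has minimizers and they all satisfy $\|v\|_\Sigma<t$. Lemma 2 and Markov's inequality complete the proof. ∎

### A.3 Proof of Theorem 2

*Step 1: local sequences.* For $v\in\mathbb R^q$, we construct a local sequence with $\beta_n=\beta+v/\sqrt n$ and score
$$
s_v=-\Delta(X,v)\,\varepsilon/\sigma^2(X).
$$
Take $n$ so large that $\|v\|/\sqrt n\le\delta$. Put $\mu_n(x)=\mu(x^\top\beta_n,x)$, $c_n(x)=E\{r(X^\top\beta_n,Y)\varepsilon\mid X=x\}$ and
$$
\mathcal G_n=\{x:L(x)\|x\|\|v\|/\sqrt n\le\sigma^2(x)/4\}.
$$
Because $L\|X\|/\sigma^2$ is square integrable, $nP_X(\mathcal G_n^c)\to0$. On $\mathcal G_n$, Lemma 1 and $|\varepsilon|\le1$ give $|c_n-\sigma^2|\le|\mu_n|\le\sigma^2/4$. Hence $\lambda_n=\mu_n/c_n$ satisfies $|\lambda_n|\le1/3$ there. Define
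$$
\frac{dP_n}{dP}=\frac{1_{\mathcal G_n}(X)\{1-\lambda_n(X)\varepsilon\}}{P_X(\mathcal G_n)} .
$$

Since $E(\varepsilon\mid X)=0$, this is a probability law. Under it, $r(X^\top\beta_n,Y)$ has conditional mean $\mu_n-\lambda_nc_n=0$. Each conditional mass is multiplied by a factor in $[2/3,4/3]$. Thus the conditional law stays nondegenerate and, by (A4), the slopes at $X^\top\beta_n$ are positive. The second moment matrix of $X$ tends to $\Sigma$. So $P_n$ satisfies (A1) for large $n$.

Moreover, $\sqrt n\lambda_n1_{\mathcal G_n}\to\Delta(\cdot,v)/\sigma^2$ pointwise, with square integrable envelope $\frac43L\|x\|\|v\|/\sigma^2$. Together with $|\sqrt{1-z}-1|\le|z|$ and $nP_X(\mathcal G_n^c)\to0$, dominated convergence gives
$$
\sqrt n\{(dP_n/dP)^{1/2}-1\}\to s_v/2\quad\text{in }L^2(P).
$$

*Step 2: a linear consequence of regularity.* Let $T_n$ be regular and put $U_n=\sqrt n(T_n-\beta)$. Let $\Lambda$ be the characteristic function of its limit $U$. For centered $s\in L^2(P)$, write $\mathbb G_ns=n^{-1/2}\sum_is(X_i,Y_i)$. Let $\mathcal T$ be the set of pairs $(s,v)$ such that
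$$
\lim_nE_P\big(e^{\mathrm iu^\top U_n}\,\mathbb G_ns\big)=\mathrm iu^\top v\,\Lambda(u)\qquad\text{for all }u\in\mathbb R^q.
$$
The expectation is at most $\|s\|_{L^2(P)}$ in modulus, so $\mathcal T$ is a closed linear space. We show that $(s_v,v)\in\mathcal T$.

Take any subsequence along which $(U_n,\mathbb G_ns_v)$ converges in law under $P$, say to $(U,Z_v)$. For $t>0$ we have $s_{tv}=ts_v$. The sequence of Step 1 in direction $tv$ thus has log likelihood ratio $t\mathbb G_ns_v-t^2Es_v^2/2+o_P(1)$. By regularity and Le Cam's third lemma (van der Vaart, 1998, Lemma 25.14 and Theorem 6.6),
$$
E\exp\big(\mathrm iu^\top U+tZ_v-t^2Es_v^2/2\big)=e^{\mathrm itu^\top v}\Lambda(u),\qquad t\ge0.
$$
Since $Z_v$ is Gaussian, we may take the right derivative at $t=0$. This gives $E(e^{\mathrm iu^\top U}Z_v)=\mathrm iu^\top v\Lambda(u)$. The variables $\mathbb G_ns_v$ are uniformly integrable, and every subsequence has a further subsequence of the kind considered. Hence $(s_v,v)\in\mathcal T$.

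*Step 3: kinks carry no information.* Add and subtract $(s_v,v)$ and $(s_{-v},-v)$. By (4), $\mathcal T$ contains
$$
\big(\kappa\,|X^\top v|\,\varepsilon/\sigma^2,\ 0\big)\qquad\text{and}\qquad\big(-\bar d\,X^\top v\,\varepsilon/\sigma^2,\ v\big)
$$
for every $v$. The map $a\mapsto a(X)\varepsilon/\sigma(X)$ is an isometry from $L^2(P_X)$ into $L^2(P)$. By Lemma 3 with $k=\kappa/\sigma$, the first family yields $(a\varepsilon/\sigma,0)\in\mathcal T$ for every $a\in L^2(P_X)$ that vanishes on $\mathcal R$.

Take $a=1_{\mathcal R^c}\bar d\,x^\top v/\sigma$ and add the resulting pair to the second family. We obtain
$$
(v^\top\ell,v)\in\mathcal T\ \text{ for all }v,\qquad\ell=-1_{\mathcal R}(X)\,d(X)X\varepsilon/\sigma^2(X).
$$

*Step 4: the bound.* Along a subsequence, $(U_n,\mathbb G_n\ell)$ converges in law to some $(U,Z)$, with $Z\sim N(0,\mathcal J)$. By Step 3,
$$
E(e^{\mathrm iu^\top U}Z)=\mathrm iu\,\Lambda(u).\tag{A.4}
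$$
If $\mathcal Jv=0$, then $v^\top Z=0$, so $u^\top v\,\Lambda(u)=0$ for all $u$. As $\Lambda$ does not vanish near zero, $v=0$. Thus $\mathcal J$ is nonsingular.

If $E\|U\|^2<\infty$, differentiating (A.4) at zero gives $E(ZU^\top)=I_q$. Therefore
$$
\operatorname{var}(U)=\mathcal J^{-1}+\operatorname{var}(U-\mathcal J^{-1}Z).
$$
This is the bound. Under equality, $U-\mathcal J^{-1}Z$ is constant, so $U$ is normal.

Conversely, let $\mathcal J$ be nonsingular, and replace $\omega$ in the definition of $\hat\beta$ by the fixed function $1_{\mathcal R}$. The proof in Section A.4, with its Step 2 omitted, shows that this estimator is regular at $P$ with limit $N(0,\mathcal J^{-1})$. ∎

### A.4 Proof of Theorem 3

The pilot is $\sqrt n$-consistent and independent of $F_2$ and $F_3$. By conditioning, it suffices to prove the expansion of $\hat\beta_1$ for every deterministic sequence $b=\beta+O(n^{-1/2})$. Take $n$ so large that $\|b-\beta\|\le\eta\le\delta/2$, and recall that $\|x\|\ge1$.

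Let $\nu(dx)=\sigma^2(x)P_X(dx)$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Put
$$
A_+(x)=x\,d_+(x)/\sigma^2(x),\qquad A_\circ=1_{\mathcal R_\circ}A_+.
$$
Both functions belong to $L^2(\nu)$ by (A3).

*Step 1: the weights.* Let $d_n(x)=\{\mu(x^\top b+\eta,x)-\mu(x^\top b,x)\}/\eta$. Then $0\le d_n\le L$, and $d_n\to d_+$ pointwise because $\|b-\beta\|=o(\eta)$. By dominated convergence, $A_n=x\,d_n/\sigma^2\to A_+$ in $L^2(\nu)$.

Let $\Pi_n$ be the orthogonal projection in $L^2(\nu)$ onto functions that are constant on the cells of $\mathcal C_n$. Put $a_C=E\hat a_C=\int_CA_n\,d\nu$, so that $\Pi_nA_n=a_C/\nu(C)$ on $C$. By martingale convergence,
$$
\|\Pi_nA_n-A_+\|_\nu\le\|A_n-A_+\|_\nu+\|\Pi_nA_+-A_+\|_\nu\to0.
$$
Lemma 1 and $|r|\le1$ give
$$
\sum_CE\|\hat a_C-a_C\|^2\le\frac{E(L\|X\|^2)}{|F_2|\,\eta},\qquad\sum_C\operatorname{var}(\hat\nu_C)\le\frac1{|F_2|},
$$
$$
\sum_C|E\hat\nu_C-\nu(C)|\le2\|b-\beta\|\,E(L\|X\|).
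$$
Hence $\max_C\{\|\hat a_C-a_C\|+|\hat\nu_C-\nu(C)|\}=O_P(n^{-3/8})$. Also, $\|a_C\|\le E(L\|X\|)$.

With probability tending to one, every cell with $\hat\nu_C\ge n^{-1/6}$ has $\nu(C)\ge n^{-1/6}/2$. Uniformly over these cells,
$$
\|\hat a_C/\hat\nu_C-a_C/\nu(C)\|=O_P(n^{1/3-3/8})=o_P(1).
$$
With probability tending to one, the other cells have total $\nu$-measure at most $2|\mathcal C_n|n^{-1/6}=o(1)$. The $\nu$-integral of $\|A_+\|^2$ over them therefore tends to zero. We conclude that
$$
\|\tilde A-A_+\|_\nu=o_P(1),\qquad\sup_x\|\tilde A(x)\|=O_P(n^{1/6}).\tag{A.5}
$$

*Step 2: removal of kinks.* Fix $x$ with $g(x^\top\beta)\in\mathcal O$. The interval $N_x$ contains $g(x^\top\beta)$ and shrinks to it. There are three cases.

- If $g(x^\top\beta)\notin\mathcal S$, then $\omega(x)=1$ for large $n$.
- If $g(x^\top\beta)=y_j$ and $x$ is not an atom, then almost surely $x$ does not occur in $F_2$. So $\omega(x)=0$.
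- If $g(x^\top\beta)=y_j$ and $x$ is an atom, then $\hat f_j(x)-\hat f_{j-1}(x)=f_j(x)-f_{j-1}(x)+O_P(n^{-1/2})$. So $\omega(x)=1_{\mathcal R}(x)$ with probability tending to one.

Thus $\omega(x)\to1_{\mathcal R_\circ}(x)$ in probability for almost every $x$. By Fubini's theorem and dominated convergence, $E\|(\omega-1_{\mathcal R_\circ})A_+\|_\nu^2\to0$. With (A.5), this gives $\|\hat A-A_\circ\|_\nu=o_P(1)$.

*Step 3: the update.* Let $E^*$ denote expectation given $F_2$, and let $i\in F_3$. By Lemma 1 and (A.5),
$$
E^*\|\xi_i-A_\circ(X_i)\varepsilon_i\|^2\le2\|\hat A-A_\circ\|_\nu^2+2\sup_x\|\hat A(x)\|^2\,\|b-\beta\|\,E(L\|X\|)=o_P(1).\tag{A.6}
$$
Wherever $\hat A$ or $A_\circ$ is nonzero, we have $g(x^\top\beta)\in\mathcal O$ and $\mu(x^\top\beta,x)=0$. There, $|\mu(x^\top b,x)|\le L(x)\|x\|\|b-\beta\|$. The Cauchy–Schwarz inequality yields
$$
\Big\|\int(\hat A-A_\circ)\,\mu(x^\top b,x)\,dP_X\Big\|\le\|\hat A-A_\circ\|_\nu\,\{E(L^2\|X\|^2/\sigma^2)\}^{1/2}\,\|b-\beta\|=o_P(n^{-1/2}).
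$$
On $\mathcal R_\circ$, the function $\mu(\cdot,x)$ is differentiable at $x^\top\beta$. By dominated convergence,
$$
\int A_\circ\,\mu(x^\top b,x)\,dP_X=\mathcal J_\circ(b-\beta)+o(n^{-1/2}).
$$
So $E^*\xi_i=\mathcal J_\circ(b-\beta)+o_P(n^{-1/2})$. By (A.6) and Chebyshev's inequality given $F_2$,
$$
\bar\xi=\frac1{|F_3|}\sum_{i\in F_3}A_\circ(X_i)\varepsilon_i+\mathcal J_\circ(b-\beta)+o_P(n^{-1/2}).
$$
Since $\operatorname{var}(A_\circ\varepsilon)=\mathcal J_\circ$, (A.6) and the law of large numbers also give $\hat{\mathcal J}_1\xrightarrow{P}\mathcal J_\circ$. Substitute these two facts into the update and average over the three orders of the folds. The result is
$$
\sqrt n(\hat\beta-\beta)=-\mathcal J_\circ^{-1}n^{-1/2}\sum_{i=1}^nA_\circ(X_i)\varepsilon_i+o_P(1),\tag{A.7}
$$
and (7) follows.

*Step 4: regularity.* Let $P_n$ be any local sequence, with score $s$ and $\sqrt n(\beta_n-\beta)\to v$. By the Cauchy–Schwarz inequality, $\sqrt n(P_n-P)\to sP$ in total variation. For bounded $a$, the continuity and boundedness of $r$, together with (A2), give
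$$
0=\sqrt n\,E_{P_n}\{a(X)r(X^\top\beta_n,Y)\}\to E\{a(X)\varepsilon s\}+E\{a(X)\Delta(X,v)\}.
$$
Hence $E(\varepsilon s\mid X)=-\Delta(X,v)$. On $\mathcal R_\circ$ we have $\Delta(x,v)=d(x)x^\top v$, so the influence function in (A.7) has covariance $v$ with $s$. By Le Cam's third lemma, $\sqrt n(\hat\beta-\beta_n)\xrightarrow{d}N(0,\mathcal J_\circ^{-1})$ under $P_n$. ∎

### A.5 Proof of Theorem 4

The argument uses successive perturbations, in the spirit of Ritov and Bickel (1990).

Let $\theta:[-1,1]\to[0,1]$ be a Borel function that vanishes on $[-1,0]$. Under $P_\theta$, let the conditional probabilities of $-2,\dots,2$ be
$$
\tfrac15\big(1,\ 1,\ 1,\ 1+\theta(V)/2,\ 1-\theta(V)/2\big).
$$
Then $\beta=0$, $\sigma^2=d_-=1/5$ and $d_+=1/5+\theta(V)/20$. Conditions (A1) and (A4) hold, and $\mathcal J$ is nonsingular. Furthermore,
$$
5\mathcal J_{11}=\zeta(\theta):=\Pr\{\theta(V)=0\}.
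$$

Suppose that an estimator with the stated property exists. By Theorem 2, its limit under each $P_\theta$ is normal with covariance $\mathcal J^{-1}$. Apply it to $\lfloor\sqrt n\rfloor$ disjoint blocks of size $\lfloor\sqrt n\rfloor$. The empirical law of the normalized block estimates converges weakly, in probability, to that normal law. The interquartile ranges of the two coordinates and of their sum then give a consistent estimate of $\mathcal J^{-1}$. Hence there is a statistic $\hat\zeta_n$ that converges in probability to $\zeta(\theta)$ for every $\theta$. We show that this is impossible.

Start with $B_0=\emptyset$, $n_0=0$ and $\epsilon_1=1/8$. Given $B_{k-1}\subset(0,1]$ and $\epsilon_k$, put
$$
\theta_k=1_{B_{k-1}}+\epsilon_k1_{(0,1]\setminus B_{k-1}}.
$$
Since $\zeta(\theta_k)=1/2$, there is $n_k>n_{k-1}$ such that the event $\mathcal E_k=\{\hat\zeta_{n_k}<0.6\}$ has probability greater than $0.9$ under $P_{\theta_k}$.

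For an integer $l\ge1$, let $B'_l$ be the set of $w\in(0,1]$ for which the fractional part of $lw$ is less than $\epsilon_k$. It has Lebesgue measure $\epsilon_k$, and $1_{B_{k-1}\cup B'_l}\to\theta_k$ weakly in $L^2$ as $l\to\infty$. The joint density of $n_k$ observations is a product of bounded factors, each affine in one $\theta(V_i)$. It therefore converges weakly too, so the probability of $\mathcal E_k$ converges.

Choose $l$ so that, with $B_k=B_{k-1}\cup B'_l$, the event $\mathcal E_k$ has probability greater than $0.8$ under $\theta=1_{B_k}$. Set $\epsilon_{k+1}=\min(\epsilon_k/2,\,0.1/n_k)$ and continue.

Let $B=\bigcup_kB_k$. Then
$$
\Pr(V\in B\setminus B_k)\le\tfrac12\sum_{l>k}\epsilon_l\le\epsilon_{k+1}.
$$
The laws of $n_k$ observations under $1_B$ and $1_{B_k}$ thus differ by at most $0.1$ in total variation. So, under $1_B$, we have $\Pr(\hat\zeta_{n_k}<0.6)>0.7$ for every $k\ge1$. But $\zeta(1_B)\ge1-\epsilon_1=7/8$, which contradicts consistency. ∎

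### A.6 Proof of Theorem 5

Apply Lemma 2 to the pilot sample with $\rho_0(u,y)=\rho([u],y)$, which is 1-Lipschitz in $u$. Then
$$
M(v)=E\int_{[X^\top\beta]}^{[X^\top\beta+X^\top v]}\mu(u,X)\,du .
$$
By (9), $\mu(x^\top\beta,x)$ is zero on $\mathcal X_0$, nonnegative when $g(x^\top\beta)\le\inf\mathcal S$, and nonpositive when $g(x^\top\beta)\ge\sup\mathcal S$. By monotonicity, the inner integral is nonnegative in all three cases. It is positive when $x\in\mathcal X_0$ and $x^\top v\ne0$. Hence $M(v)>0$ for $v\ne0$.

If $v_k\to0$ and $v_k/\|v_k\|\to e$, Fatou's lemma gives
$$
\liminf_k M(v_k)/\|v_k\|^2\ge\tfrac12E\{1_{\mathcal X_0}(X)\Delta(X,e)X^\top e\}>0.
$$
Since $M$ is continuous, there is $c_0>0$ such that $M(v)\ge c_0\|v\|_\Sigma^2$ whenever $\beta+v$ lies in the compact parameter set.

The pilot satisfies $M_n(b-\beta)\le0$. Apply Lemma 2 and Markov's inequality on the shells $2^kt<\|v\|_\Sigma\le2^{k+1}t$. This gives
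$$
\Pr(\|b-\beta\|_\Sigma>t)\le\sum_{k\ge0}\frac{4\cdot2^{k+1}t\sqrt{q/|F_1|}}{c_04^kt^2}=\frac{16}{c_0t}\sqrt{\frac q{|F_1|}},
$$
so the pilot is $\sqrt n$-consistent.

It remains to check Steps 1–3 of Section A.4. Step 1 does not use $\mu(x^\top\beta,x)=0$, because $\sigma^2$ was defined as a second moment. In Step 2, if $x\notin\mathcal X_0$ and $\|b-\beta\|\le\eta$, then $N_x\not\subset\mathcal O$ and so $\omega(x)=0$. The limit of $\omega$ is therefore the indicator of $\mathcal R_\circ\cap\mathcal X_0$. Step 3 uses $\mu(x^\top\beta,x)=0$ only on $\mathcal X_0$, where it holds. Hence (A.7) and (7) follow. ∎

## References

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34**, 305–334.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* **39**, 338–357.

Geraci, M. and Farcomeni, A. (2022). Mid-quantile regression for discrete responses. *Stat. Methods Med. Res.* **31**, 821–838. Theorem numbers refer to arXiv:1907.01945.

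Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80**, 1769–1790.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26**, 755–770.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33–50.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, Q. and Racine, J. S. (2008). Nonparametric estimation of conditional CDF and quantile functions with mixed categorical and continuous data. *J. Bus. Econom. Statist.* **26**, 423–434.

Ma, Y., Genton, M. G. and Parzen, E. (2011). Asymptotic properties of sample quantiles of discrete distributions. *Ann. Inst. Statist. Math.* **63**, 227–243.

Machado, J. A. F. and Santos Silva, J. M. C. (2005). Quantiles for counts. *J. Amer. Statist. Assoc.* **100**, 1226–1237.

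Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* **3**, 205–228.

Merlo, L., Geraci, M. and Petrella, L. (2023). Quantile mixed graphical models with an application to mass public shootings in the United States. arXiv:2309.05084.

Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica* **58**, 809–837.

Parzen, E. (2004). Quantile probability and statistical data modeling. *Statist. Sci.* **19**, 652–662.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186–199.

Powell, J. L. (1986). Censored regression quantiles. *J. Econometrics* **32**, 143–155.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925–938.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* **55**, 875–891.

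Russo, A., Farcomeni, A. and Geraci, M. (2024). Mid-quantile regression for discrete panel data. *J. Stat. Comput. Simul.* **94**, 2754–2771.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139–1151.

Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. *Econometrica* **68**, 1055–1096.

van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* **19**, 178–204.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
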